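# Sketching Matrix Norms One Spike at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Nguyễn and Woodruff (SODA 2014) bounded the number of linear measurements needed to approximate the Schatten $p$-norms of an $n\times n$ matrix. We give a short proof of their bounds. For general linear sketches, and hence for bilinear ones, we show:

1. For $2<p\le\infty$, an $\alpha$-approximation needs $\Omega(n^{2-4/p}/\alpha^4)$ dimensions. Approximating the top singular vector needs $\Omega(n^2)$.
2. For $p=1$, and every finite $p>0$ that is not an even integer, any constant-factor approximation needs $n^2/\operatorname{polylog} n$ dimensions.
3. An $\alpha$-approximation of the rank needs $n^2/(2\alpha^2)$ dimensions.

The first two items come from a single inequality about one rank-one spike in Gaussian noise. The third is a dimension count. We also prove the matching upper bound for even $p$ without enumerating cycles.

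## 1 Introduction

A sketch replaces a large matrix by a few random linear measurements, from which one hopes to recover its norm. The natural matrix analogue of the $\ell_p$-norm is the Schatten norm $\|A\|_p$, the $\ell_p$-norm of the singular values of $A$. The cases $p=0,1,\infty$ are the rank, the trace norm and the operator norm. The known bounds for sketching these quantities were proved by different methods, some of them heavy. We show that elementary arguments suffice for all of them.

**Sketching Model.** A *general linear sketch* of dimension $k$ is a random linear map $L:\mathbb R^{n\times n}\to\mathbb R^k$, together with a measurable rule that computes an output $Z$ from $L(A)$ and the random choices. A *bilinear sketch* is the special case $L(A)=SAT$, with $S\in\mathbb R^{r\times n}$, $T\in\mathbb R^{n\times s}$ and $k=rs$. The sketch *$\alpha$-approximates* $\|\cdot\|_p$ if, for each fixed $A$,
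$$\Pr\{\|A\|_p\le Z\le\alpha\|A\|_p\}\ge 2/3 .$$
A $(1\pm c)$-estimate of $\|A\|_p^p$ with constant $c<1$ yields such an approximation with constant $\alpha$.

**Previous Results.** Li, Nguyễn and Woodruff [10] proved the lower bounds in the two middle columns of Table 1, a consequence for the top singular vector, and an upper bound of $O_p(\epsilon^{-2}n^{2-4/p})$ for even $p$. We take these together as their main theorem. Their proofs use the Hanson–Wright and Latała inequalities, the Marčenko–Pastur law, an extension of Jiang's theorem on corners of orthogonal matrices, an entry-by-entry perturbation scheme, and a classification of pairs of cycles.

Several parts have been revisited since.

- For $p>2$, Li and Woodruff [12] gave a short second-moment proof that covers general sketches. At $p=\infty$ it matches the upper bound of [1]. It gives nothing for $p<2$.
- For $p=1$, the general bound was raised to $\Omega(n)$ in [11]. Yang [18] recently obtained $n^2/\operatorname{polylog}n$ for all non-even $p$. That proof joins two spectra by a moment-preserving path, and bounds the Fisher information along the path using Weingarten calculus. It occupies a section and three appendices.
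- For the upper bound, Braverman et al. [4] introduced a cleaner estimator, whose variance they bound by enumerating diagrams.

| Norm | Bilinear [10] | General [10] | This paper, both models |
|---|---|---|---|
| $p=\infty$ | $n^2/\alpha^4$ | $n^{3/2}/\alpha^3$ | $n^2/\alpha^4$ |
| $p>2$ | $n^{2-4/p}$ | $n^{(3/2)(1-2/p)}$ | $n^{2-4/p}/\alpha^4$ |
| $p=1$, other non-even $p$ | $n^{1-\eta}$, any $\eta>0$ | $\sqrt n$ | $n^2/\operatorname{polylog}n$ |
| $p=0$ | $n^2$ | $\sqrt n$ | $n^2/\alpha^2$ |

Table 1: Lower bounds on the dimension, up to constant factors. Entries without $\alpha$ refer to constant-factor approximation.

**Our Results.** The following theorem contains the main theorem of [10].

**Theorem 1.1.** *For sufficiently large $n$, the following hold for general linear sketches of dimension $k$.*

- *(a) If $2<p\le\infty$ and $\alpha\ge1$, an $\alpha$-approximation of $\|\cdot\|_p$ requires $k\ge c\,n^{2-4/p}/\alpha^4$, where $c>0$ is absolute.*
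- *(b) Finding, with probability $3/4$, a vector within distance $1/2$ of a top right unit singular vector requires $k=\Omega(n^2)$.*
- *(c) Fix $\alpha\ge1$ and a finite $p>0$ that is not an even integer. An $\alpha$-approximation of $\|\cdot\|_p$ requires $k\ge n^2/(\log n)^{C}$, where $C=C(p,\alpha)$.*
- *(d) An $\alpha$-approximation of the rank requires $k\ge n^2/(2\alpha^2)$.*

*In the other direction:*

- *(e) Let $p\ge2$ be an integer and $0<\epsilon<1$. If $p$ is even or $A$ is positive semidefinite (PSD), then bilinear sketches of total dimension $O(p^4\epsilon^{-2}n^{2-4/p})$ give a $(1\pm\epsilon)$-estimate of $\|A\|_p^p$ with probability $3/4$. For $p\ge4$, a single bilinear sketch of that dimension suffices.*

The bounds in (a) and (c) are those of [12] and [18], so our contribution there is the proof. We know of no earlier quadratic bound as in (d) for general real sketches; see [2] for finite fields. We bypass, and do not reprove, the auxiliary estimates that [10] gives for its own hard distributions in its Theorems 3.3, 3.5 and 5.3.

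**Our Techniques for Lower Bounds.** Consider $G+\xi uv^T$, where $G,u,v$ are Gaussian and $\xi$ is a random scalar. Theorem 3.1 says that a $k$-dimensional sketch sees only the low moments of $\xi$. If we change the law of $\xi$ but keep its even moments of order below $2q$, the sketch moves by $O_q(k^{q/2}\,\mathbb E\xi^{2q})$ in total variation.

Taking $q=1$ gives (a). For $q\approx\log n$ the error is so small that we can change $\Theta(n)$ spikes one after another, as in Lindeberg's proof of the central limit theorem. This alters the bulk of the spectrum and gives (c). The triangle inequality thus replaces the analysis of whole matrix ensembles in [10, 18].

Theorem 3.1 uses the second-moment method for Gaussian mixtures [8]. Its closest ancestor is the proof in [12], which corresponds to $q=1$. From there we take the idea of controlling the length of one copy of the sketched spike and integrating over the other. We add a cutoff on $\xi$ that depends on this length, which treats every $q$ at once and leaves no parameter to tune. Moment matching is classical in statistics [9, 5, 17], and Yang [18] applied it to this problem. Our matched pair is Stieltjes's example of an indeterminate moment problem [16].

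For the rank we keep the hard pair $UV^T$ and $UV^T+\gamma G$ of [10]. Since $\gamma$ may be chosen after the algorithm, it is enough to show that the sketch of $UV^T$ has a density.

**Our Algorithm.** We use the estimator of [4]. It is linear in each of $p$ independent Wishart matrices, and replacing each one by the identity plus white noise can only increase its second moment. After the replacement, the variance is a sum of products of Frobenius norms. Factor-by-factor variance bounds are familiar from work on tensor sketches; see, for example, [14].

**Open Question:** Does (d) hold on well-behaved inputs, namely those whose nonzero singular values lie between $n^{-O(1)}$ and $n^{O(1)}$? Our argument gives no explicit value of $\gamma$.

## 2 Preliminaries

**Notation.** We write $|x|$ for the Euclidean length of a vector and $\|A\|_F$ for the Frobenius norm. The law of an $n\times m$ matrix with independent $N(0,1)$ entries is $\mathcal G(n,m)$. Throughout, $G\sim\mathcal G(n,n)$ and $u,v\sim N(0,I_n)$. Random objects introduced separately are independent.

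**Singular values.** We list singular values in decreasing order. The min-max principle gives $|\sigma_i(A+B)-\sigma_i(A)|\le\|B\|_\infty$. For $U,V\in\mathbb R^{n\times m}$, $D\in\mathbb R^{m\times m}$ and $i\le m\le n$, it also gives
$$\sigma_m(U)\sigma_m(V)\,\sigma_i(D)\le\sigma_i(UDV^T)\le\sigma_1(U)\sigma_1(V)\,\sigma_i(D).\tag{2.1}$$

We use one textbook fact about random matrices [6, Theorem II.13]. If $m\le n$, then with probability at least $1-2e^{-t^2/2}$ all $m$ singular values of a $\mathcal G(n,m)$ matrix lie within $\sqrt m+t$ of $\sqrt n$. Take $t=\sqrt n/6$, and let $U\sim\mathcal G(n,m)$ with $m\le n/9$. With probability $1-o(1)$,
$$\|G\|_\infty\le3\sqrt n\qquad\text{and}\qquad \tfrac12\sqrt n\le\sigma_m(U)\le\sigma_1(U)\le2\sqrt n.\tag{2.2}$$

**Distance between probability measures.** For random vectors $X_0,X_1$, let $d_{TV}(X_0,X_1)=\sup_E|\Pr\{X_0\in E\}-\Pr\{X_1\in E\}|$. This is half the $L^1$ distance between their densities. It does not increase when the same independent vector is added to both.

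**From sketches to distances.** In lower bounds we may assume that $1\le k\le n^2$ and that $L(A)=(\operatorname{tr}L_i^TA)_{i\le k}$ for orthonormal matrices $L_1,\dots,L_k$. Indeed, the original sketch can be computed from an orthonormal basis of any space containing its measurement matrices. We make this assumption in Section 3, so that $L$ is onto and $L(G)\sim N(0,I_k)$.

Call random matrices $A_0,A_1$ *$\alpha$-separated* if there is a number $\theta$ such that $\|A_0\|_p\le\theta$ and $\|A_1\|_p>\alpha\theta$ with probability $1-o(1)$. An $\alpha$-approximation then exceeds $\alpha\theta$ with probability at most $1/3+o(1)$ on $A_0$, and at least $2/3-o(1)$ on $A_1$. By averaging, for large $n$ some realization of $L$ satisfies
$$d_{TV}(L(A_0),L(A_1))\ge1/4.\tag{2.3}$$

## 3 Lower Bounds for Bilinear and General Sketches

### 3.1 A single spike

Fix $L$ and let $Y=L(uv^T)$. This vector is symmetric and almost surely nonzero.

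**Lemma 3.1.** *For all $x\in\mathbb R^k$ and integers $j\ge0$,*
$$\mathbb E\langle x,Y\rangle^{2j}\le(2j)!\,|x|^{2j}\qquad\text{and}\qquad\mathbb E|Y|^{2j}\le(2j)!\,k^j.$$

*Proof.* We may take $|x|=1$. Then $\langle x,Y\rangle=u^TBv$, where $B=\sum x_iL_i$ has $\|B\|_F=1$. By rotational invariance we may take $B=\operatorname{diag}(b_i)$. Given $v$, the variable $u^TBv$ is centered normal with variance $\sum b_i^2v_i^2$, a convex combination of the $v_i^2$. By Jensen's inequality its $2j$-th moment is at most $((2j-1)!!)^2\le(2j)!$. Jensen's inequality also gives $\mathbb E(|Y|^2/k)^j\le\max_i\mathbb EY_i^{2j}\le(2j)!$. □

**Theorem 3.1.** *Let $q\ge1$ be an integer. Let $\xi_0,\xi_1$ be real random variables with $\mathbb E\xi_0^{2j}=\mathbb E\xi_1^{2j}$ for all integers $0\le j<q$, and with $\mathbb E\xi_0^{2q},\mathbb E\xi_1^{2q}\le M$. Then*
$$d_{TV}\big(L(G+\xi_0uv^T),\,L(G+\xi_1uv^T)\big)\le2M\,(4q\sqrt k)^q.$$

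*Proof.* Put $\delta=M\big(\mathbb E(2|Y|)^{2q}\big)^{1/2}$. Lemma 3.1 gives $\delta\le M(4q\sqrt k)^q$, so it suffices to bound the distance by $2\delta$.

Take densities and $L^2$ norms with respect to $N(0,I_k)$. The density of $N(y,I_k)$ is $e_y(x)=\exp(\langle x,y\rangle-|y|^2/2)$, and $\langle e_y,e_{y'}\rangle_{L^2}=e^{\langle y,y'\rangle}$. For $b\in\{0,1\}$, the sketch $L(G)+\xi_bY$ has density $\mathbb E\,e_{\xi_bY}$.

Remove from each of these two mixtures the part where $2\xi_b^2|Y|>1$. By Markov's inequality that part has mass at most $M\,\mathbb E(2|Y|)^q\le\delta$. Writing $\nu$ for the law of $\xi_0$ minus the law of $\xi_1$, we get
$$d_{TV}\le\delta+\tfrac12\|\Delta\|_{L^2},\qquad\text{where}\quad\Delta=\mathbb E\int_{2t^2|Y|\le1}e_{tY}\,d\nu(t).$$

Let $Y'$ be an independent copy of $Y$, and let $m_j(y)=\int_{2t^2|y|\le1}t^j\,d\nu(t)$. Expanding $\langle e_{tY},e_{t'Y'}\rangle_{L^2}=e^{tt'\langle Y,Y'\rangle}$ in a power series gives
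$$\|\Delta\|_{L^2}^2=\sum_{j\ge0}\frac1{j!}\,\mathbb E\big[m_j(Y)\,m_j(Y')\,\langle Y,Y'\rangle^j\big].\tag{3.1}$$
Fubini's theorem applies, because $|tt'\langle Y,Y'\rangle|\le(|Y|+|Y'|)/4$ on the domain of integration and $\mathbb Ee^{|Y|/4}\le\mathbb Ee^{(|u|^2+|v|^2)/8}<\infty$.

The odd terms of (3.1) vanish, since $Y$ is symmetric and $m_j(-y)=m_j(y)$. For the even terms we claim that
$$|m_{2j}(y)|\le M\,(2|y|)^{q-j}\qquad(y\ne0).\tag{3.2}$$
If $j\ge q$, then $t^{2j}\le t^{2q}(2|y|)^{q-j}$ on the domain of integration. If $j<q$, the same inequality holds on the complement of the domain, and we may integrate there instead because $\int t^{2j}d\nu=0$. In both cases $m_{2j}(y)$ is a difference of two numbers in $[0,M(2|y|)^{q-j}]$, which proves (3.2).

Now use $m_{2j}(Y)m_{2j}(Y')\le\frac12\big(m_{2j}(Y)^2+m_{2j}(Y')^2\big)$, and apply Lemma 3.1 to $Y'$ with $Y$ fixed:
$$\|\Delta\|_{L^2}^2\le\sum_{j\ge0}\mathbb E\Big[m_{2j}(Y)^2\,\frac{\langle Y,Y'\rangle^{2j}}{(2j)!}\Big]\le\sum_{j\ge0}\mathbb E\big[m_{2j}(Y)^2\,|Y|^{2j}\big]\le\sum_{j\ge0}4^{-j}\delta^2=\tfrac43\delta^2 .$$
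The last inequality is (3.2). Hence $d_{TV}\le2\delta$. □

### 3.2 The case of $p>2$

*Proof of Theorem 1.1(a).* Let $A_0=G$ and $A_1=G+\beta uv^T$, where $\beta=25\alpha\,n^{1/p-1/2}$. By (2.2), with probability $1-o(1)$,
$$\|A_0\|_p\le3n^{1/2+1/p}=:\theta,\qquad\|A_1\|_p\ge\beta|u||v|-\theta\ge\beta n/4-\theta>\alpha\theta.$$
So (2.3) holds. Theorem 3.1 with $q=1$, $\xi_0=0$ and $\xi_1=\beta$ then gives $1/4\le8\beta^2\sqrt k$, which is the claimed bound. □

*Proof of Theorem 1.1(b).* We follow the reduction in [10]. If the output $w$ is within $1/2$ of a top right unit singular vector, then $\frac12\|A\|_\infty\le|Aw|\le\frac32\|A\|_\infty$. Store also the $n$ numbers $g^TA$, where $g\sim N(0,I_n)$. Given $w$, we have $g^TAw\sim N(0,|Aw|^2)$, and a standard normal has absolute value in $[1/20,3]$ with probability above $0.95$. Thus $40|g^TAw|$ is a $180$-approximation of $\|A\|_\infty$, and (a) gives $k+n=\Omega(n^2)$. □

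### 3.3 General $p>0$

*Proof of Theorem 1.1(c).* Let $\tau_\pm$ have Stieltjes's densities $\frac16t^3e^{-t}(1\pm\sin t)$ on $(0,\infty)$. Taking imaginary parts in $\int_0^\infty t^{a-1}e^{-(1-\mathrm i)t}dt=\Gamma(a)(1-\mathrm i)^{-a}$ gives
$$\mathbb E(\tau_\pm^2)^z=\frac{\Gamma(2z+4)}6\Big(1\mp2^{-z-2}\sin\frac{\pi z}2\Big)\qquad(z\ge0).\tag{3.3}$$
So both densities have mass $1$, and $\tau_+^2$ and $\tau_-^2$ have the same even moments. Their $p$-th moments differ, since $p$ is not even. Call these moments $a_0<a_1$, and relabel the variables $\tau_0,\tau_1$ accordingly. Note that $a_1>\Gamma(2p+4)/6>1$.

Let $\zeta_b$ be the product of $\ell$ independent copies of $\tau_b^2$, for a constant $\ell$ chosen below. By (3.3), for every integer $q\ge1$,
$$\mathbb E\zeta_b^p=a_b^\ell,\qquad\mathbb E\zeta_0^{2q}=\mathbb E\zeta_1^{2q}=\big((4q+3)!/6\big)^\ell\le(7q)^{4q\ell}.\tag{3.4}$$
Let $m=\lfloor n/9\rfloor$, let $U,V\sim\mathcal G(n,m)$ have columns $u_i,v_i$, and let $\zeta_{b,i}$ be independent copies of $\zeta_b$. The hard pair is
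$$A_b=G+X_b,\qquad X_b=\frac1{\sqrt n}\sum_{i=1}^m\zeta_{b,i}\,u_iv_i^T\qquad(b=0,1).$$

*The norms are separated.* Each statement in this paragraph holds with probability $1-o(1)$. By (2.1) and (2.2), the $m$ nonzero singular values of $X_b$ are within a factor $4$ of the numbers $\sqrt n\,\zeta_{b,i}$, taken in decreasing order. By the law of large numbers, $\frac1n\sum_i\zeta_{b,i}^p\in[a_b^\ell/10,\,a_b^\ell]$. Adding $G$ moves each singular value by at most $3\sqrt n$. Using $(x+y)^p\le2^p(x^p+y^p)$ for $x,y\ge0$, we obtain
$$\frac{\|A_0\|_p^p}{n^{1+p/2}}\le8^pa_0^\ell+6^p,\qquad\frac{\|A_1\|_p^p}{n^{1+p/2}}\ge\frac{a_1^\ell}{10\cdot8^p}-3^p.$$
Since $a_1>\max\{a_0,1\}$, we can fix $\ell=\ell(p,\alpha)$ so that the second bound exceeds $\alpha^p$ times the first. Then $A_0,A_1$ are $\alpha$-separated.

*The sketches are close.* Turn $A_0$ into $A_1$ in $m$ steps, replacing $\zeta_{0,i}$ by $\zeta_{1,i}$ at step $i$. At that step the other spikes add the same independent vector to both sketches. So Theorem 3.1, with $\xi_b=\zeta_b/\sqrt n$, bounds the cost of the step. By (3.4), for every $L$ and every $q$,
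$$d_{TV}(L(A_0),L(A_1))\le2m\Big(\frac{(7q)^{4\ell+1}\sqrt k}{n}\Big)^q.$$
Take $q=\lceil\log_2n\rceil$. If the fraction were at most $1/4$, the distance would be at most $2/n$, contradicting (2.3). Hence $k>n^2/\big(16(7q)^{8\ell+2}\big)$. □

Since $n^{2-4/p}\ge n$ for $p\ge4$, parts (a) and (c) give the bounds $n^{1-\eta}$ and $\sqrt n$ of [10] for every positive $p\ne2$.

### 3.4 Rank ($p=0$)

The first step of the next proof is a known bound on affine spaces of matrices of large rank [13, 7]. We derive it by the rank reduction of Barvinok and Pataki [3, 15].

**Theorem 3.2.** *Fix $L$, and let $U,V\sim\mathcal G(n,d)$ with $k<(d+1)(d+2)/2$. Then*
$$\lim_{\gamma\to0}d_{TV}\big(L(UV^T),\,L(UV^T+\gamma G)\big)=0.$$

*Proof.* We first show that every $y\in\mathbb R^k$ is the sketch of a matrix of rank at most $d$. Take a matrix of least rank $\rho$ in $L^{-1}(y)$, and write it as $QR^T$ with $Q,R\in\mathbb R^{n\times\rho}$. Suppose that $\rho>d$. The symmetric $\rho\times\rho$ matrices form a space of dimension greater than $k$, so $L(QBR^T)=0$ for some symmetric $B\ne0$. Scale $B$ so that $1$ is an eigenvalue. Then $Q(I-B)R^T$ lies in $L^{-1}(y)$ and has rank below $\rho$, a contradiction.

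Thus the polynomial map $F(U,V)=L(UV^T)$ is onto $\mathbb R^k$. By Sard's theorem its Jacobian has rank $k$ somewhere. Some $k\times k$ minor is therefore a nonzero polynomial, so the Jacobian has rank $k$ outside a null set. Near each point of rank $k$, the map $F$ is a coordinate projection in suitable smooth coordinates. Countably many such neighborhoods cover these points, so preimages of null sets are null. Hence $L(UV^T)$ has a Lebesgue density $f$.

The distance in question is at most $\frac12\mathbb E\|f(\cdot-\gamma L(G))-f\|_{L^1}$. This tends to $0$ by continuity of translation in $L^1$ and bounded convergence. □

*Proof of Theorem 1.1(d).* Let $d=\lceil n/\alpha\rceil-1$, so that $\alpha d<n$, and suppose that $k<(d+1)(d+2)/2$. The matrix $UV^T$ has rank at most $d$, while $UV^T+\gamma G$ has rank $n$ almost surely. So, for every $\gamma>0$, the probabilities of $Z>\alpha d$ on these two inputs differ by at least $1/3$.

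For each fixed choice of the algorithm's randomness, the difference tends to $0$ as $\gamma\to0$, by Theorem 3.2. By bounded convergence so does its average, a contradiction. Hence $k\ge(d+1)(d+2)/2>n^2/(2\alpha^2)$. □

## 4 Bilinear Sketch Algorithms

Let $A_i=A$ for odd $i$ and $A_i=A^T$ for even $i$. If $p$ is even or $A$ is PSD, then $\operatorname{tr}(A_1\cdots A_p)=\|A\|_p^p$.

**Algorithm 1** (the estimator of [4], with a parameter $t$).

1. Draw $S_1,\dots,S_p\in\mathbb R^{t\times n}$ with independent $N(0,1/t)$ entries, and set $S_{p+1}=S_1$.
2. Stack $S_1,\dots,S_p$ into $S\in\mathbb R^{pt\times n}$, and store $SAS^T$.
3. Return $Z=\operatorname{tr}\prod_{i=1}^p(S_iA_iS_{i+1}^T)$. Each factor is a block of $SAS^T$ or the transpose of one.

**Theorem 4.1.** *Let $p\ge2$ be an integer, with $p$ even or $A$ PSD. If $x:=2p\,n^{1-2/p}/t\le1$, then*
$$\mathbb EZ=\|A\|_p^p\qquad\text{and}\qquad\operatorname{Var}Z\le(2p/t+x^2)\,\|A\|_p^{2p}.$$

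*Proof.* Scale $A$ so that $\|A\|_p=1$. Then $\|A\|_\infty\le1$, and $\|A\|_F^2\le n^{1-2/p}$ by Hölder's inequality. With $P_i=S_i^TS_i$ we have $Z=\operatorname{tr}(P_1A_1\cdots P_pA_p)$. The $P_i$ are independent with mean $I$, so $\mathbb EZ=1$.

Let $W_1,\dots,W_p$ be $n\times n$ matrices with independent $N(0,2/t)$ entries. For a fixed matrix $B$, the variable $\operatorname{tr}(P_iB)$ is an average of $t$ independent copies of $u^TBu$, which has mean $\operatorname{tr}B$ and variance $\frac12\|B+B^T\|_F^2\le2\|B\|_F^2$. Therefore
$$\mathbb E\big(\operatorname{tr}(P_iB)\big)^2\le(\operatorname{tr}B)^2+\tfrac2t\|B\|_F^2=\mathbb E\big(\operatorname{tr}((I+W_i)B)\big)^2.$$
Applying this for $i=1,\dots,p$ in turn, with the other factors held fixed, gives
$$\mathbb EZ^2\le\mathbb E\Big(\operatorname{tr}\big((I+W_1)A_1\cdots(I+W_p)A_p\big)\Big)^2.$$

Expand the trace into $2^p$ terms. They are orthogonal, because the $W_i$ are independent and centered. The term with no $W_i$ equals $1$. A term with $j\ge1$ of them has the form $\operatorname{tr}(W_{i_1}B_1\cdots W_{i_j}B_j)$, where each $B_h$ is a nonempty product of cyclically consecutive $A_i$. Its monomials in the entries of the $W_i$ are orthogonal too, and summing their squared coefficients shows that its second moment is $(2/t)^j\prod_h\|B_h\|_F^2$.

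We always have $\|B_h\|_F^2\le\|A\|_F^2\le n^{1-2/p}$. When $j=1$, we have $\|B_1\|_F^2=\sum_i\sigma_i(A)^{2p}\le1$. Hence
$$\operatorname{Var}Z\le\frac{2p}t+\sum_{j=2}^p\binom pj\Big(\frac{2n^{1-2/p}}t\Big)^j\le\frac{2p}t+\sum_{j\ge2}\frac{x^j}{j!}\le\frac{2p}t+x^2.\qquad\square$$

*Proof of Theorem 1.1(e).* With $t=\lceil2p\,n^{1-2/p}\rceil$, the sketch has dimension $(pt)^2=O(p^4n^{2-4/p})$, and $\operatorname{Var}Z\le2\|A\|_p^{2p}$. As in [10], average $\lceil8/\epsilon^2\rceil$ independent copies and apply Chebyshev's inequality.

It remains to use a single sketch when $p\ge4$. If $\epsilon<n^{-1/2}$, store $A$ itself, since $n^2\le\epsilon^{-2}n^{2-4/p}$. Otherwise take $t=\lceil16p\,n^{1-2/p}/\epsilon\rceil$. Then $x\le\epsilon/8$ and $2p/t\le\epsilon/(8\sqrt n)\le\epsilon^2/8$. So $\operatorname{Var}Z\le\frac14\epsilon^2\|A\|_p^{2p}$, and Chebyshev's inequality applies directly. □
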